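# Instance-Optimal Recovery of Edge-Reinforced Random Walks from Many Trajectories via Hellinger Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge-reinforced random walk is a basic model of a process that remembers its past. Its initial weights cannot be recovered from one trajectory of any length, so independent trajectories are needed. The existing guarantee, due to Ding and Anantharam, uses trajectories long enough for each one to cover the graph. The optimal number of trajectories, and whether covering is needed at all, have remained open.

We determine the sample complexity for every finite connected graph, every trajectory length $T\ge3$, and all weights in a fixed compact subinterval of $(0,\infty)$. Let $q_{(1)}\le q_{(2)}\le\cdots$ be the probabilities that the individual edges are crossed within $T$ steps. Then order $\varepsilon^{-2}\max_k \log(k/\delta)/q_{(k)}$ trajectories are necessary and sufficient to recover all weights to relative error $\varepsilon$ with probability $1-\delta$. The constants depend only on the weight range. Our estimator applies Hellinger localization to one edge at a time, and combines the resulting problems through a contraction created by the reinforcement. We also obtain a Fisher-weighted bound for maximum likelihood. In case studies, we show that three-step trajectories are optimal on the complete graph. On a path of length $D$ with unit weights, the optimal total number of steps grows like $(1.180\ldots)^D$, while a single covering trajectory takes at least $4^{D-o(D)}$ steps.

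## 1 Introduction

An edge-reinforced random walk (ERRW) moves along the edges of a graph with probabilities proportional to their weights, and adds one to the weight of each edge it crosses [4]. On a finite graph it is a mixture of reversible Markov chains. The mixing law is a conjugate prior for such chains [6], so estimating the initial weights is also the empirical Bayes problem for a population of reversible chains. An infinite trajectory reveals only one draw from this prior. The natural question is therefore: *for which $m$ and $T$ can the initial weights be recovered from $m$ independent trajectories of length $T$?*

One approach is to first estimate the Markov chain, or *environment*, behind each trajectory, and then fit the mixing law. Ding and Anantharam [7] do this with a method of moments. Their guarantee requires each trajectory to explore the whole graph, which can take time exponential in its diameter. To our knowledge, neither a matching lower bound nor a guarantee for shorter trajectories was known.

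A second approach treats each trajectory as a single observation. The *Hellinger localization* framework of Shekhtman, Zhou, Ziemann, Matni and Tu [14] uses independence across trajectories to control the Hellinger distance between path measures. It then bounds this distance below by a quadratic function of the parameter error. The method needs no mixing, which suits the ERRW. Applied directly, however, it pays for all $|E|$ parameters at once, while we will see that order $\log|E|$ trajectories can suffice.

In this work, we answer the question by localizing one edge at a time. For an edge $e$ that has not yet been crossed, we keep the steps at which the walk either crosses $e$ or backtracks. If the other weights were known, these steps would give a log-concave likelihood with one parameter. Its path-level Hellinger curvature is at least a constant times the probability of crossing $e$. The other weights are of course unknown. But a backtracking edge has already been reinforced, so a relative error in its initial weight causes a strictly smaller relative error in its current weight. The edgewise maximizations therefore form a contraction, and errors do not accumulate across the graph.

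The fixed point of this contraction matches a lower bound at every instance. We evaluate the resulting complexity in three case studies: (i) the complete graph, (ii) arbitrary graphs with long trajectories, and (iii) the path.

**Paper organization.** Section 2 reviews related work. Section 3 states and proves the general results. Section 4 contains the case studies, and Section 5 concludes. Appendix A contains one deferred proof.

## 2 Related Work

The closest work is that of Ding and Anantharam [7], who formulated this estimation problem and gave a finite-sample upper bound. They bound the fluctuations of the environment using its hyperbolic structure, which was found by Sabot and Tarrès [12]. A later paper [8] studies information-theoretic quantities of the model. Our general results do not use the mixture representation. We use it only to evaluate crossing probabilities in Sections 4.2 and 4.3.

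Our plan of proof comes from [14]: a path-level Hellinger bound, a quadratic lower bound on that distance, and a bootstrap from identifiability to a Fisher-weighted rate. That paper does not consider reinforced walks. Hellinger bounds for likelihood maximizers are classical [16, 17], as are tests built from square roots of likelihood ratios [3] and the decomposition (3.2) below [10].

Three further ideas have precedents. Conditioning a choice on a pair of alternatives is a form of partial likelihood [5], known in ranking as rank-breaking [2]. Angel, Crawford and Kozma [1] compare exits along an edge with exits along the edge of first entry, and exploit the extra unit of weight on the latter to prove localization of the ERRW. Contraction of monotone maps in a logarithmic metric goes back to Thompson [15].

## 3 Problem Setup and General Framework

**Notation.** Fix $K\ge2$. The letters $c,C$ denote positive constants that depend only on $K$ and may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. We write $d_v$ for the degree of a vertex $v$, and $\|u\|_I^2=u^{\mathsf T}Iu$.

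### 3.1 Weight Recovery in the Multi-Trajectory Setting

Let $G=(V,E)$ be a known finite, connected, simple graph with root $o$, and let $a\in\mathcal A:=[1/K,K]^E$. The walk starts at $X_0=o$. At step $t$ it crosses the edge $e_t=\{X_{t-1},X_t\}$. With $N_t(e):=\#\{s\le t:e_s=e\}$ and $\mathcal F_t:=\sigma(X_0,\dots,X_t)$, its law is given by

$$
P_a(e_t=e\mid\mathcal F_{t-1})=\frac{a_e+N_{t-1}(e)}{\sum_{f\ni X_{t-1}}\big(a_f+N_{t-1}(f)\big)},\qquad e\ni X_{t-1}.
$$

We observe $m$ independent copies of $(X_0,\dots,X_T)$. In all divergences, $P_a$ means the law of one such trajectory.

We assume throughout that $d_o\ge2$ and $T\ge3$. If $d_o=1$ and $|E|\ge2$, the first step is forced, and deleting it gives an instance with root degree at least two and one weight increased by one. The bound on $T$ cannot be lowered: on a star rooted at its center, two steps reveal only ratios of weights.

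We measure error by

$$
\rho(a,b):=\max_{e\in E}|\log(a_e/b_e)|.
$$

An estimator $\hat a$ is *$(\varepsilon,\delta)$-accurate at $a$* if $\rho(\hat a,a)\le\varepsilon$ with probability at least $1-\delta$ under $P_a^{\otimes m}$.

Let $\tau_e$ be the first step that crosses $e$, and let $q_e=q_e(a):=P_a(\tau_e\le T)$. Sort these probabilities as $q_{\min}=q_{(1)}\le\dots\le q_{(|E|)}$, and define

$$
\Lambda_T(a,\delta):=\max_{1\le k\le|E|}\frac{\log(k/\delta)}{q_{(k)}}\in(0,\infty].
$$

The following is our main result.

**Theorem 3.1.** *There is an estimator $\hat a$, depending only on $G$, $K$ and the data, such that the following hold for all $a\in\mathcal A$, $\varepsilon\in(0,1/5]$ and $\delta\in(0,1/4]$.*

**(a).** *We have*

$$
P_a^{\otimes m}\big(\rho(\hat a,a)>\varepsilon\big)\le10\sum_{e\in E}\exp(-c\,m\varepsilon^2q_e).\tag{3.1}
$$

*In particular, $\hat a$ is $(\varepsilon,\delta)$-accurate at $a$ whenever $m\ge C\varepsilon^{-2}\Lambda_T(a,\delta)$.*

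**(b).** *Suppose any estimator is $(\varepsilon,\delta)$-accurate at $a$, and at every $b\in\mathcal A$ that differs from $a$ in one coordinate and has $\rho(a,b)=3\varepsilon$. Then $m\ge c\,\varepsilon^{-2}\Lambda_T(a,\delta)$.*

*Consequently, the minimax number of trajectories over $\mathcal A$ is of order $\varepsilon^{-2}\sup_{a\in\mathcal A}\Lambda_T(a,\delta)$.*

The two bounds agree in their logarithmic factors, and their constants do not depend on $T$, the degrees, or the size of the graph. No trajectory needs to cover the graph. The theorem is proved in Section 3.4.

### 3.2 Analyzing Edgewise Likelihoods via Localization in Hellinger Distance

We first estimate one weight with the others known. We then remove this assumption, and finally deal with the first step of the walk, at which no backtracking edge exists.

**Divergence measures.** For laws on a finite set, put

$$
d_H^2(P,Q):=1-\sum_z\sqrt{P(z)Q(z)}=\frac12\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2.
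$$

We use the standard bounds $2d_H^2(P,Q)\le\mathrm{KL}(P\|Q)$ and $|\sqrt{P(A)}-\sqrt{Q(A)}|\le\sqrt2\,d_H(P,Q)$.

For two path laws and a history $z$ of $t-1$ steps, let $h_t(z)$ be the squared Hellinger distance between their conditional laws of step $t$. Telescoping the affinities of the first $t$ steps gives

$$
d_H^2(P,Q)=\sum_{t=1}^T\sum_z\sqrt{P(z)Q(z)}\;h_t(z),\tag{3.2}
$$

where the inner sum is over histories of $t-1$ steps.

#### 3.2.1 Control of a Single Weight

Fix an edge $g\ni o$, called the *anchor*. The *rival* at step $t$ is $r_1:=g$, and $r_t:=e_{t-1}$ for $t\ge2$. Under a candidate $b\in\mathcal A$, its current weight is

$$
w_t(b):=b_{r_t}+N_{t-1}(r_t).
$$

**Definition 3.2 (Duels).** Step $t\le T$ is *open* for $e$ if $e\ni X_{t-1}$, $N_{t-1}(e)=0$, and $(t,e)\ne(1,g)$. An open step is a *duel* for $e$ if $e_t\in\{e,r_t\}$. The edge $e$ *wins* the duel if $e_t=e$.

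Whether a step is open is determined by $\mathcal F_{t-1}$. At an open step, $e$ and $r_t$ are distinct edges at $X_{t-1}$. Given the past and the occurrence of a duel, $e$ wins with probability $a_e/(a_e+w_t(a))$.

An edge wins at most once per trajectory. The probability that it does so is

$$
\tilde q_e:=q_e\quad(e\ne g),\qquad \tilde q_g:=q_g':=P_a(2\le\tau_g\le T).
$$

Summing over the duels for $e$ in all $m$ trajectories, define

$$
\ell_e(x;b):=\sum_{\text{duels}}\Big[\mathbf 1\{e_t=e\}\log x-\log\big(x+w_t(b)\big)\Big].
$$

If there is at least one duel, this is strictly concave in $\log x$, and we let $\Psi_e(b)$ be its maximizer over $x\in[1/K,K]$. Otherwise we set $\Psi_e(b):=1$. This defines a random map $\Psi:\mathcal A\to\mathcal A$.

For $|\eta|\le1$, define a path law $Q_{e,\eta}$ by modifying $P_a$ at every step that is open for $e$. At such a step, multiply the odds of $e$ against $r_t$ by $\exp(\eta)$, keeping their total probability and all other transition probabilities fixed. The likelihood ratio $L_{e,\eta}:=dQ_{e,\eta}/dP_a$ satisfies

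$$
\prod_{i=1}^mL_{e,\eta}(X^{(i)})=\exp\big(\ell_e(a_e\exp(\eta);a)-\ell_e(a_e;a)\big),\tag{3.3}
$$

where $X^{(i)}$ is the $i$-th trajectory.

**Proposition 3.3.** *For every $a\in\mathcal A$, anchor $g$, and edge $e$, the following hold.*

**(a).** *$d_H^2(P_a,Q_{e,\eta})\ge c\,\eta^2\tilde q_e$ for $|\eta|\le1$.*

**(b).** *$P_a^{\otimes m}\big(|\log(\Psi_e(a)/a_e)|>\eta\big)\le2\exp(-c\,m\eta^2\tilde q_e)$ for $0<\eta\le1$.*

*Proof.* **(a).** Of the two laws, let $P^+$ be the one that gives $e$ the larger odds, and let $P^-$ be the other. At an open step, let $\pi_t^\pm$ be their conditional probabilities of crossing $e$.

Under either law, the odds of $e$ against $r_t$ are at most $3K^2$. The derivative of the log winning probability with respect to the log odds is the losing probability. Hence

$$
\log(\pi_t^+/\pi_t^-)\ge\frac{|\eta|}{1+3K^2},\qquad h_t\ge\frac12\Big(\sqrt{\pi_t^+}-\sqrt{\pi_t^-}\Big)^2\ge c\,\eta^2\pi_t^+.
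$$

If $e$ has won no duel in a history $z$, then $P^+(z)\le P^-(z)$. This applies to every history that precedes an open step. By (3.2),

$$
d_H^2(P^+,P^-)\ge c\,\eta^2\sum_t\sum_{z:\ t\text{ open}}P^+(z)\,\pi_t^+(z)=c\,\eta^2P^+(e\text{ wins a duel}).
$$

Summing the same comparison over complete trajectories with no win gives $P^+(e\text{ wins a duel})\ge P^-(e\text{ wins a duel})$. One of these two probabilities is $\tilde q_e$, which proves (a).

**(b).** If $\Psi_e(a)>a_e\exp(\eta)$, concavity in $\log x$ shows that (3.3) is at least one. By independence of the trajectories and Markov's inequality, this has probability at most

$$
\big(\mathbb E_a L_{e,\eta}^{1/2}\big)^m=\big(1-d_H^2(P_a,Q_{e,\eta})\big)^m\le\exp(-c\,m\eta^2\tilde q_e).
$$

The lower tail follows with $-\eta$ in place of $\eta$. ∎

#### 3.2.2 Contraction from Reinforcement

The vector $\Psi(a)$ is not an estimator, since it depends on $a$. The next result shows that the fixed point of $\Psi$ is as accurate, up to a constant. Put $\kappa:=\sqrt{K/(K+1)}$, so that $\kappa(1-\kappa)\ge1/(4K)$, and define the metric

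$$
\rho_g(b,b'):=\max\Big\{\kappa^{-1}|\log(b_g/b'_g)|,\ \max_{e\ne g}|\log(b_e/b'_e)|\Big\}.
$$

It satisfies $\rho\le\rho_g\le\rho/\kappa$.

**Proposition 3.4.** *For every data set, $\rho_g(\Psi(b),\Psi(b'))\le\kappa\,\rho_g(b,b')$ for all $b,b'\in\mathcal A$. Hence $\Psi$ has a unique fixed point $\hat a^g$, and*

$$
\rho(\hat a^g,a)\le4K\,\rho(\Psi(a),a)\qquad\text{for all }a\in\mathcal A.
$$

*Proof.* Let $r=\rho_g(b,b')$. For $N\ge1$, the derivative of $\theta\mapsto\log(\exp(\theta)+N)$ is at most $\kappa^2$ when $\theta\le\log K$. For $t\ge2$ the rival has already been crossed. Therefore

$$
\Big|\log\frac{w_t(b)}{w_t(b')}\Big|\le\begin{cases}\kappa r,&t=1,\\ \kappa^2r,&t\ge2.\end{cases}\tag{3.4}
$$

We claim that if the left side of (3.4) is at most $s$ in every duel for $e$, then $|\log(\Psi_e(b)/\Psi_e(b'))|\le s$. This is clear if there are no duels. Otherwise, the derivative of $\ell_e$ in $\theta=\log x$ is

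$$
F(\theta;b)=\#\{\text{wins}\}-\sum_{\text{duels}}\frac{\exp(\theta)}{\exp(\theta)+w_t(b)}.
$$

It is strictly decreasing in $\theta$, and $F(\theta+s;b)\le F(\theta;b')$.

Suppose that $\log\Psi_e(b)>\log\Psi_e(b')+s$. Then $\Psi_e(b')<K$, so $F(\log\Psi_e(b');b')\le0$. It follows that $F(\log\Psi_e(b);b)<0$. This forces $\Psi_e(b)=1/K$, a contradiction. Exchanging $b$ and $b'$ proves the claim.

The anchor has no duel at step 1. We may thus take $s=\kappa^2r$ for $e=g$, and $s=\kappa r$ for every other edge. This proves the contraction, and Banach's theorem gives the fixed point. Finally,

$$
\rho_g(\hat a^g,a)\le\kappa\,\rho_g(\hat a^g,a)+\rho_g(\Psi(a),a),
$$

so $\rho(\hat a^g,a)\le\rho(\Psi(a),a)/(\kappa(1-\kappa))$. ∎

#### 3.2.3 Choice of the Anchor

Proposition 3.3 controls the anchor through $q'_g$, which may be much smaller than $q_g$. The next result shows that two candidate anchors are enough. Its proof is in Appendix A.

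**Proposition 3.5.** *There is $c_0>0$, depending only on $K$, such that any two distinct edges $g,g'\ni o$ satisfy $\max\{q'_g,q'_{g'}\}\ge c_0\,q_{\min}$.*

**The estimator.** Fix two distinct edges at $o$ in advance. For each, count the trajectories in which it is first crossed at one of the steps $2,\dots,T$. Let $\hat g$ be the edge with the larger count, breaking ties arbitrarily, and set $\hat a:=\hat a^{\hat g}$.

By Proposition 3.4, $O(K\log(K/\varepsilon))$ iterations of $\Psi$ approximate $\hat a$ to accuracy $\varepsilon$ from any starting point. Each iteration consists of $|E|$ one-dimensional concave maximizations.

### 3.3 Comparison of Hellinger Distance and Fisher Information

We now compare two reinforced walks directly. Let $\mathcal I(a)$ be the Fisher information matrix of one trajectory, and let $M:=\min\{T,|E|\}$.

**Proposition 3.6.** *For all $a,b\in\mathcal A$, with $u:=b-a$, the following hold.*

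**(a).** *$2d_H^2(P_a,P_b)\le\mathrm{KL}(P_a\|P_b)\lesssim\|u\|^2_{\mathcal I(a)}\lesssim\sum_eq_e(a)\,u_e^2$.*

**(b).** *$d_H^2(P_a,P_b)\gtrsim q_{\min}(a)\,\rho(a,b)^2$.*

**(c).** *$\|u\|^2_{\mathcal I(a)}\lesssim\big(1+M\rho(a,b)^2\big)\,d_H^2(P_a,P_b)$.*

Part (b) is a global form of the Hellinger identifiability condition of [14]. By (a), its dependence on $q_{\min}$ is sharp. Together, the three parts give $d_H^2(P_a,P_b)\asymp\|u\|_{\mathcal I(a)}^2$ whenever $d_H^2(P_a,P_b)<q_{\min}/M$.

*Proof.* **(a).** Fix a history of $t-1$ steps, and let $p$ be the conditional law of $e_t$ under $a$. Under $b$, the conditional law is $p(e)y_e/\mathbb E_py$, where

$$
y_e=1+\frac{u_e}{a_e+N_{t-1}(e)}\in[K^{-2},K^2].
$$

Put $V_t:=\mathrm{Var}_p(y)$. The $\chi^2$ divergence of the second law from the first is $V_t/(\mathbb E_py)^2$, and their ratio lies in $[K^{-4},K^4]$. Hence $h_t$ and the conditional KL divergence are both of order $V_t$.

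The score in direction $u$ is a martingale with increments $y_{e_t}-\mathbb E_py$, so

$$
\|u\|^2_{\mathcal I(a)}=\mathbb E_a\sum_{t=1}^TV_t.
$$

The chain rule now gives the bound on KL.

Next, $V_t\le\mathbb E_a[Z_t\mid\mathcal F_{t-1}]$, where $Z_t:=u_{e_t}^2/(a_{e_t}+N_{t-1}(e_t))^2$. On every path,

$$
\sum_{t=1}^TZ_t=\sum_eu_e^2\sum_{j=0}^{N_T(e)-1}\frac1{(a_e+j)^2}\le C\sum_eu_e^2\,\mathbf 1\{\tau_e\le T\}.\tag{3.5}
$$

Taking expectations completes (a).

**(b).** By Proposition 3.5, choose an anchor $g$ with $q'_g\ge c_0q_{\min}$. Let $e$ attain the maximum in $r:=\rho_g(a,b)$. By (3.4), passing from $a$ to $b$ changes the log odds of every duel for $e$ by at least $\kappa(1-\kappa)r$, in the direction of $b_e-a_e$.

Take $\eta$ with that sign and with $|\eta|=\rho(a,b)/(4K)\le1$, and write $L=L_{e,\eta}$. In a duel, let $p,p',p''$ be the winning probabilities under $P_a,Q_{e,\eta},P_b$ respectively. Then $p'$ lies between $p$ and $p''$. Under $P_b$, the factor that this duel contributes to $L^{-1/2}$ has conditional mean

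$$
p''\sqrt{\frac p{p'}}+(1-p'')\sqrt{\frac{1-p}{1-p'}}.
$$

This is at most one when $p''=p'$, and it decreases as $p''$ moves further from $p$. Steps that are not duels contribute a factor of one. Thus $\mathbb E_bL^{-1/2}\le1$. By Cauchy–Schwarz and Proposition 3.3(a),

$$
\big(1-d_H^2(P_a,P_b)\big)^2\le\mathbb E_aL^{1/2}\cdot\mathbb E_bL^{-1/2}\le1-c\,\eta^2q_{\min}.
$$

This proves (b).

**(c).** Abbreviate $d_H=d_H(P_a,P_b)$. Let $\sigma$ be the first $t\le T$ at which the likelihood ratio of $P_b$ to $P_a$ on $\mathcal F_t$ is below $1/4$, with $\sigma=\infty$ if there is none. By (3.2) and $h_t\asymp V_t$,

$$
\mathbb E_a\sum_{t\le\sigma\wedge T}V_t\lesssim d_H^2.
$$

Also $P_b(\sigma\le T)\le P_a(\sigma\le T)/4$, which implies $P_a(\sigma\le T)\le8d_H^2$.

A trajectory crosses at most $M$ distinct edges, and $\|u\|_\infty\le K\rho(a,b)$. Since $\{\sigma<t\}\in\mathcal F_{t-1}$, (3.5) gives

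$$
\mathbb E_a\sum_{\sigma<t\le T}V_t\le\mathbb E_a\sum_{\sigma<t\le T}Z_t\lesssim M\rho(a,b)^2\,P_a(\sigma\le T).
$$

Adding the two sums proves (c). ∎

### 3.4 Proof of Theorem 3.1

**(a).** Call an anchor $g$ *good* if $q'_g\ge c_0q_{\min}/4$.

**Step 1: A fixed good anchor.** Apply Proposition 3.4, and then Proposition 3.3(b) with $\eta=\varepsilon/(4K)$. For a good anchor $g$,

$$
P_a^{\otimes m}\big(\rho(\hat a^g,a)>\varepsilon\big)\le2\sum_e\exp(-c\,m\varepsilon^2\tilde q_e)\le4\sum_e\exp(-c\,m\varepsilon^2q_e).
$$

In the last inequality, we decrease $c$ and bound the anchor's term by the term of an edge that attains $q_{\min}$.

**Step 2: The selected anchor.** Label the two candidates so that $q'_g\ge q'_{g'}$. Proposition 3.5 gives $q'_g\ge c_0q_{\min}$. If $q'_{g'}\ge q'_g/4$, both candidates are good.

Otherwise, compare the two binomial counts with the threshold $mq'_g/2$. By the Chernoff bounds, $g'$ is selected with probability at most

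$$
\exp(-mq'_g/8)+\exp(-mq'_g/12)\le2\exp(-c\,mq_{\min}).
$$

A union bound over this event and the at most two good candidates proves (3.1).

**Step 3: Final result.** If $m\ge C\varepsilon^{-2}\Lambda_T(a,\delta)$ with $C$ large enough, the right side of (3.1) is at most $10\sum_{k\ge1}(\delta/k)^4\le\delta$.

**(b).** For each edge $e$, obtain $a^{(e)}\in\mathcal A$ by changing $\log a_e$ by $3\varepsilon$ in one direction or the other. This is possible because $3\varepsilon\le\log K$.

Proposition 3.6(a) gives $d_H^2(P_a,P_{a^{(e)}})\lesssim\varepsilon^2q_e(a)$. Therefore

$$
\sqrt{q_e(a^{(e)})}\le\sqrt{q_e(a)}+\sqrt2\,d_H(P_a,P_{a^{(e)}})\lesssim\sqrt{q_e(a)}.
$$

Applying Proposition 3.6(a) again, with the two weight vectors exchanged, yields

$$
\mathrm{KL}(P_{a^{(e)}}\|P_a)\lesssim\varepsilon^2q_e(a).
$$

Let $B_e$ be the event that the given estimator is within distance $\varepsilon$ of $a^{(e)}$. These events are disjoint, and on each of them the estimator is more than $\varepsilon$ from $a$. Fix $k$. Among the $k$ edges with the smallest crossing probabilities, some edge $e$ must then satisfy $P_a^{\otimes m}(B_e)\le\delta/k$. On the other hand, $P_{a^{(e)}}^{\otimes m}(B_e)\ge3/4$. By the data processing inequality,

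$$
Cm\varepsilon^2q_{(k)}\ge m\,\mathrm{KL}(P_{a^{(e)}}\|P_a)\ge\tfrac34\log(k/\delta)-\log2\ge\tfrac14\log(k/\delta).
$$

Maximizing over $k$ finishes the proof. ∎

### 3.5 Fisher-Weighted Rates for Maximum Likelihood

For a fixed graph, asymptotic normality suggests a squared Fisher-weighted error of order $|E|/m$. We show that maximum likelihood attains this up to a logarithm, although the log-likelihood is not concave in the weights.

**Theorem 3.7.** *Fix $a\in\mathcal A$ and $\delta\in(0,1/4]$, and put $\Xi:=|E|\log(mT)+\log(1/\delta)$. Suppose that one of the following holds.*

**(a).** *$\tilde a$ maximizes the likelihood over $\mathcal A$, and $m\ge CM\Xi/q_{\min}$.*

**(b).** *$\tilde a$ maximizes the likelihood over $\{b\in\mathcal A:\rho(b,\hat a)\le1/(5\sqrt M)\}$, and $m\ge CM\Lambda_T(a,\delta)$.*

*Then, with probability at least $1-2\delta$,*

$$
\|\tilde a-a\|^2_{\mathcal I(a)}\lesssim\Xi/m.
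$$

Unlike in Theorem 3.1, we do not claim that these requirements on $m$ are optimal.

*Proof.* Choose a $1/(mT)$-net of $(\mathcal A,\rho)$ with at most $(CmT)^{|E|}$ points. If $\rho(b,b')\le1/(mT)$, then $|\log P_b(z)-\log P_{b'}(z)|\le2/m$ for every trajectory $z$. Hence $d_H^2(P_b,P_{b'})\le1/m$, and the two sample log-likelihoods differ by at most $2$.

Fix a net point $b'$. By Markov's inequality for the square root of the likelihood ratio, its sample log-likelihood is at least that of $a$ minus $2$ with probability at most $\exp(1-m\,d_H^2(P_a,P_{b'}))$. Take a union bound and use the triangle inequality. With probability at least $1-\delta$, every $b\in\mathcal A$ whose likelihood is at least that of $a$ satisfies

$$
d_H^2(P_a,P_b)\lesssim\Xi/m.\tag{3.6}
$$

In case (a), (3.6) applies to $\tilde a$, and Proposition 3.6(b) gives $M\rho(a,\tilde a)^2\lesssim1$.

In case (b), Theorem 3.1 shows that $a$ is feasible with probability at least $1-\delta$. On that event, (3.6) applies to $\tilde a$, and $M\rho(a,\tilde a)^2\le1$.

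In both cases, Proposition 3.6(c) completes the proof. ∎

## 4 Case Studies

Theorem 3.1 reduces weight recovery to estimating crossing probabilities. We first record a bound valid on every graph. Since $\sum_eq_e\le T$, we have $q_{(k)}\le\min\{1,2T/|E|\}$ for $k=\lceil|E|/2\rceil$. Thus, for $\delta\le1/4$,

$$
\Big(1+\frac{|E|}T\Big)\log\frac{|E|}\delta\ \lesssim\ \Lambda_T(a,\delta)\ \le\ \frac{1}{q_{\min}}\log\frac{|E|}\delta.\tag{4.1}
$$

### 4.1 The Complete Graph

**Theorem 4.1.** *On the complete graph with $n\ge3$ vertices, for all $a\in\mathcal A$, $T\ge3$ and $\delta\le1/4$,*

$$
\Lambda_T(a,\delta)\asymp(1+n^2/T)\log(n/\delta).
$$

The optimal total budget $mT$ is therefore of order $n^2\varepsilon^{-2}\log(n/\delta)$. Every length $3\le T\le n^2$ attains it, including lengths at which a trajectory visits only a few vertices.

*Proof.* By (4.1), it suffices to show that $q_e\gtrsim\min\{1,T/n^2\}$ for every edge. For bounded $n$ this holds because every edge can be crossed within two steps. Put $\gamma:=1/(32K)$. By monotonicity in $T$, we may assume that $n$ is large and that $T\le\gamma n^2/(16K^2)$.

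Let $\sigma$ be the first time at which some vertex has been visited at least $\gamma n$ times. Before $\sigma$, each vertex has fewer than $\gamma n$ visits and fewer than $2\gamma n$ incident crossings. For any vertex $v$,

$$
\sum_{t\le\sigma\wedge T}P_a(X_t=v\mid\mathcal F_{t-1})\le\frac{2K}n\sum_{\substack{t\le\sigma\wedge T\\X_{t-1}\ne v}}\big(K+N_{t-1}(\{X_{t-1},v\})\big)\le\frac{2K}n\big(KT+2\gamma^2n^2\big)\le\frac{\gamma n}4.
$$

For a counting process $J_t$ with compensator $A_t$, the process $\exp(J_t-2A_t)$ is a supermartingale. Apply this to the arrivals at each vertex and take a union bound. This gives

$$
P_a(\sigma\le T)\le n\exp(1-\gamma n/2)\le1/2.
$$

At any time before $\sigma$, the total weight at each vertex is at most $Cn$. So $e$ is crossed within the next two steps with conditional probability at least $c/n^2$. Summing over consecutive pairs of steps,

$$
q_e\ge\frac c{n^2}\sum_{k=0}^{\lfloor T/2\rfloor-1}P_a(\tau_e>2k,\ \sigma>2k)\ge\frac{c\lfloor T/2\rfloor}{n^2}\Big(\frac12-q_e\Big).
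$$

Hence either $q_e\ge1/4$ or $q_e\gtrsim T/n^2$. ∎

### 4.2 Long Trajectories on General Graphs

**Theorem 4.2.** *Let $D:=\max_v\mathrm{dist}(o,v)$. If $T\ge C^D|V||E|$, then $q_{\min}(a)\ge1/4$ for all $a\in\mathcal A$. Consequently, order $\varepsilon^{-2}\log(|E|/\delta)$ trajectories are necessary and sufficient.*

**Comparison to existing results.** This is the long-trajectory regime considered in [7], and our proof uses the same representation of the environment. We need only that each fixed edge is crossed with constant probability, so we control the environment along one path at a time. On every graph family of logarithmic diameter, logarithmically many trajectories of polynomial length suffice.

We use two standard facts about the reversible walk with fixed conductances $(x_e)$, started at $o$. Write $x_v:=\sum_{e\ni v}x_e$ and $x(E):=\sum_ex_e$. If $\gamma$ is a path from $o$ whose last edge is $e$, then

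$$
\mathbb E^x\tau_e\le2x(E)\sum_{f\in\gamma}\frac1{x_f},\qquad P^x(\tau_e\le T)\le\frac{2Tx_e}{x_o}.\tag{4.2}
$$

For the first bound, an excursion from $v$ has mean length $2x(E)/x_v$ and begins along $f\ni v$ with probability $x_f/x_v$. Apply Wald's identity to each edge of $\gamma$ in turn. For the second, reversibility gives $P^x(X_t=v)\le x_v/x_o$, so each step crosses $e$ with probability at most $2x_e/x_o$.

We also use the following theorem of Sabot and Tarrès [12], in the normalization of [13]. For an edge $f=\{v,v'\}$, write $\nabla_fu:=|u_v-u_{v'}|$.

**Fact 4.3.** *For every $W\in(0,\infty)^E$ and every root $o$, the function*

$$
(2\pi)^{-\frac{|V|-1}2}\exp\Big(-\sum_vu_v-\sum_fW_f(\cosh\nabla_fu-1)\Big)\Big(\sum_{S}\prod_{f=\{v,v'\}\in S}W_f\exp(u_v+u_{v'})\Big)^{1/2},
$$

*where $S$ ranges over spanning trees, is a probability density on $\{u\in\mathbb R^V:u_o=0\}$. Draw independent $W_f\sim\mathrm{Gamma}(a_f,1)$, and then draw $U$ from this density. The ERRW is the mixture of reversible walks with conductances $x_{\{v,v'\}}=W_{\{v,v'\}}\exp(U_v+U_{v'})$.*

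*Proof of Theorem 4.2.* Multiplying the density by $\exp(u_v)$ and subtracting $u_v$ from all coordinates gives the density rooted at $v$. Hence $\mathbb E[\exp(U_v)\mid W]=1$. With $W_v:=\sum_{f\ni v}W_f$, we have $x(E)\le\sum_vW_v\exp(2U_v)$. Therefore

$$
\mathbb E\sqrt{x(E)}\le\sum_v\mathbb E\sqrt{W_v}\le\sum_v\sqrt{Kd_v}\le\sqrt{2K|V||E|}.
$$

Halving one weight $W_f$ reduces the sum over spanning trees by a factor of at most two. Since the modified density also integrates to one,

$$
\mathbb E\big[\exp\big(\tfrac12W_f(\cosh\nabla_fU-1)\big)\mid W\big]\le\sqrt2.
$$

Jensen's inequality gives $\mathbb E[\cosh\nabla_fU\mid W]\le1+1/W_f$. A second application gives $\mathbb E\nabla_fU\le\mathbb E\log(2+2/W_f)\le C$.

Fix an edge $e$, and a path $\gamma$ from $o$ that ends with $e$ and has at most $D+1$ edges. Put

$$
Y:=\sum_{f\in\gamma}\big(\log_+(1/W_f)+2\nabla_fU\big).
$$

Then $\mathbb EY\le CD$, and $1/x_f\le\exp(Y)$ for every $f\in\gamma$. By Markov's inequality, with probability at least $1/2$ we have both $x(E)\le32K|V||E|$ and $Y\le4CD$. On this event, (4.2) gives $\mathbb E^x\tau_e\le T/2$, provided the constant in the theorem is large enough. Hence $q_e\ge1/4$. The last claim follows from (4.1) and Theorem 3.1. ∎

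### 4.3 The Path

Exponential dependence on $D$ cannot be avoided in general. On the path, we can identify the exact exponent of the total budget.

**Theorem 4.4.** *Let $G$ be the path on $\{-1,0,\dots,D\}$, with $D\ge2$ and $o=0$. Let every weight equal $\alpha\in[1/K,K]$, and put*

$$
\varphi:=\frac{\Gamma(\alpha/2+1/4)^2}{\Gamma(\alpha/2)\,\Gamma(\alpha/2+1/2)}<1.
$$

*Then*

$$
c\,\varphi^{-D}\le\inf_{T\ge3}\,T\,\Lambda_T(a,1/4)\le\varphi^{-D}\exp(C\sqrt D).
$$

*The upper bound is attained with $T\le\exp(C\sqrt D)$.*

**Comparison to covering trajectories.** For $\alpha=1$, we have $1/\varphi=1.180\ldots$. In contrast, one trajectory needs at least $4^{D-o(D)}$ steps to reach the last edge with probability bounded away from zero, as we check after the proof. Any method that requires each trajectory to cover the graph is therefore exponentially suboptimal on this instance.

*Proof.* On a tree, the exits from the vertices are generated by independent Pólya urns [11]. Here the ERRW is thus the mixture of reversible walks with conductance $y_j$ on $\{j,j+1\}$, where

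$$
y_0=1,\qquad y_j=\xi_1\cdots\xi_j\quad(1\le j\le D-1).
$$

The $\xi_j$ are independent, and each is the ratio of a $\mathrm{Gamma}(\alpha/2)$ variable to an independent $\mathrm{Gamma}((\alpha+1)/2)$ variable. The conductance $y_{-1}$ is an independent ratio of two independent $\mathrm{Gamma}(\alpha/2)$ variables. In particular, $\mathbb E\xi_j^{1/4}=\varphi$, and $\varphi<1$ by strict log-convexity of $\Gamma$.

*Lower bound.* Since $x_o\ge1$, (4.2) gives

$$
q_{\min}\le q_{\{D-1,D\}}\le\mathbb E\min\{1,2Ty_{D-1}\}\le(2T)^{1/4}\varphi^{D-1}.\tag{4.3}
$$

Hence $T\Lambda_T(a,1/4)\ge T/q_{\min}\gtrsim\varphi^{-D}$.

*Upper bound.* Tilt the law of the environment by the density $y_{D-1}^{1/4}/\varphi^{D-1}$. Under the tilted law the $\xi_j$ remain independent, and each is a ratio of two independent $\mathrm{Gamma}(\alpha/2+1/4)$ variables. Thus $\log\xi_j$ has mean zero and bounded variance.

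By Kolmogorov's maximal inequality, together with Chebyshev's inequality for $\log y_{-1}$, the event

$$
B:=\Big\{\max_{-1\le j<D}|\log y_j|\le C\sqrt D\Big\}
$$

has tilted probability at least $1/2$. Its original probability is therefore at least $\tfrac12\varphi^{D-1}\exp(-C\sqrt D)$.

On $B$, (4.2) bounds every $\mathbb E^x\tau_e$ by $2(D+1)^2\exp(2C\sqrt D)$. Take $T$ to be twice this quantity, rounded up. Then $q_{\min}\ge\mathbb P(B)/2$, and (4.1) gives the claim. ∎

For the comparison above, when $\alpha=1$ we have $\mathbb E\log\xi_1=\psi(1/2)-\psi(1)=-\log4$, where $\psi$ is the digamma function. By the law of large numbers, $\mathbb E\min\{1,2Ty_{D-1}\}\to0$ whenever $T\le\beta^D$ with $\beta<4$ fixed. By (4.3), the last edge is then reached with vanishing probability.

## 5 Conclusion

We determined, up to constants depending only on the weight range, how many trajectories of a given length are needed to recover the initial weights of an ERRW. The answer depends on the graph only through its edge-crossing probabilities. Three questions remain.

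(a) *Unbounded weights.* We have not optimized the dependence on $K$. The contraction weakens as the weights grow, and a result with universal constants would need a finer quantity than $q_e$.

(b) *Unrestricted maximum likelihood.* Theorem 3.7 requires more trajectories than Theorem 3.1. We do not know whether the global likelihood maximizer also satisfies (3.1).

(c) *Lattices.* The ERRW on $\mathbb Z^d$ is localized for small weights [1, 12], and is transient for large weights when $d\ge3$ [9]. By Theorem 3.1, sharp estimates of crossing probabilities in boxes would determine how this transition affects the cost of learning.

## Appendix A: Additional Results for the Choice of Anchor

We first relate the number of departures from a vertex to the probability of leaving it along a given edge.

**Proposition A.1.** *Let $e\ni v$, $s\in\{1,2\}$, $s\le s'\le T$, and $A\in\mathcal F_{s-1}$. Let $J$ be the number of departures from $v$ at steps $s,\dots,s'$, and let $B$ be the event that one of them crosses $e$. Then*

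$$
\mathbb E_a\big[\mathbf 1_A\min\{J,d_v\}\big]\le Cd_v\,P_a(A\cap B).
$$

*Proof.* Each of the first $d_v$ departures counted by $J$ is preceded by at most $d_v$ departures from $v$ and at most $d_v+1$ arrivals. The total weight at $v$ is then at most $(K+3)d_v$. So each such departure uses $e$ with conditional probability at least $1/(K(K+3)d_v)$.

Let $J'$ count the departures in $J$ up to and including the first one along $e$, with $J'=J$ if there is none. Summing the conditional probabilities gives

$$
P_a(A\cap B)\ge\frac{\mathbb E_a[\mathbf 1_A\min\{J',d_v\}]}{K(K+3)d_v}.
$$

The claim follows from $\min\{J,d_v\}\le\min\{J',d_v\}+d_v\mathbf 1_B$. ∎

*Proof of Proposition 3.5.* Call a neighbor $v$ of $o$ *typical* if $P_a(v\in\{X_{T-1},X_T\})\le4/d_o$. These probabilities sum to at most $2$, so at least $d_o/2$ neighbors are typical.

**Step 1: Departures from a typical neighbor.** Let $J_v$ be the number of departures from $v$ at steps $1,\dots,T-1$. Each arrival at $v$ by step $T-2$ is followed by one of these departures. Hence the number of distinct edges at $v$ crossed by step $T$ is at most

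$$
2\min\{J_v,d_v\}+2\cdot\mathbf 1\{v\in\{X_{T-1},X_T\}\}.
$$

For a typical $v$, taking expectations gives

$$
d_vq_{\min}\le2\,\mathbb E_a\min\{J_v,d_v\}+8/d_o.
$$

Since $T\ge3$, the event $X_1=v$ implies $J_v\ge1$. Therefore $\mathbb E_a\min\{J_v,d_v\}\ge1/(K^2d_o)$, and the term $8/d_o$ can be absorbed:

$$
\mathbb E_a\min\{J_v,d_v\}\gtrsim d_vq_{\min}.
$$

Apply Proposition A.1 with $e=\{v,o\}$, $s=1$, $s'=T-1$, and $A$ the whole space. It shows that the walk moves from $v$ to $o$ by step $T-1$ with probability at least $c\,q_{\min}$.

**Step 2: Returns to the root.** Let $R$ be the number of departures from $o$ at steps $2,\dots,T$. It equals the number of arrivals at $o$ at steps $1,\dots,T-1$. Thus $\min\{R,d_o\}$ is at least the number of distinct neighbors from which those arrivals occur. Summing Step 1 over typical neighbors gives

$$
\mathbb E_a\min\{R,d_o\}\gtrsim d_oq_{\min}.
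$$

**Step 3: Final result.** The events $\{e_1=g\}$ and $\{e_1=g'\}$ are disjoint. So for one of the two edges, say $g$,

$$
\mathbb E_a\big[\mathbf 1\{e_1\ne g\}\min\{R,d_o\}\big]\ge\tfrac12\,\mathbb E_a\min\{R,d_o\}\gtrsim d_oq_{\min}.
$$

Apply Proposition A.1 with $v=o$, $e=g$, $s=2$, $s'=T$ and $A=\{e_1\ne g\}$. The event $A\cap B$ is contained in $\{2\le\tau_g\le T\}$. Hence $q'_g\gtrsim q_{\min}$. ∎
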